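\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{After a Short Transient, Recursive Pair Substitution on Hidden Markov Sequences Is Asymptotically Shortest-Pair Merging}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Non-sequential recursive pair substitution (NSRPS, also known as Re-Pair or byte-pair encoding) repeatedly replaces the most frequent pair of symbols. Simulations suggest that its late stage hardly depends on the source. We identify the dynamics of this stage for all stationary hidden Markov sources with positive entropy and a finite, irreducible, aperiodic hidden chain. Take a sample of $N$ characters and make the first $\exp[(\ln N)^\gamma]=N^{o(1)}$ substitutions, with $2/3<\gamma<1$. Then discard the text, keep only the lengths of the symbols, and always merge the shortest adjacent pair. We prove that, with probability tending to one, this rule, stopped at a suitable length, reproduces exactly all but a vanishing fraction of the symbol boundaries of NSRPS. This holds at every later step, for every way of breaking ties, and also on an independent sample encoded with the learned substitutions. Whether the rule has a unique scaling limit remains open.
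\end{abstract}

\maketitle

\section{Introduction}

Any statistical analysis of a symbol sequence begins with a choice of units. One way of letting the data make this choice is non-sequential recursive pair substitution (NSRPS), which goes back to Ebeling and Jim\'enez-Monta\~no \cite{ebeling}. In data compression the same algorithm is called Re-Pair \cite{larsson}, and as byte-pair encoding \cite{gage} it supplies the tokens of most language models. One would therefore like to know how much of the structure it finds belongs to the source, and how much is made by the algorithm.

Let $S_0$ be a string of $N$ characters from an alphabet of size $m$. In step $i$ one picks a pair of adjacent symbols with the largest number $n_i$ of non-overlapping occurrences in $S_{i-1}$, ties being broken arbitrarily. These occurrences are replaced, from left to right, by a new symbol. This gives a string $S_i$ of length $N_i$. The procedure ends with the last step $i_{\max}$ for which $n_i\ge2$. Each symbol spells a word of original characters, so $S_i$ divides $S_0$ into {\it pieces}. We call their end points {\it cuts}, and write $B_i\subset\{0,\ldots,N\}$ for the set of cuts. The {\it span} of an interior cut is the total length of the two pieces next to it.

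Grassberger \cite{grass} showed that pair substitutions preserve the Markov property, and drew two conjectures from his simulations. The first was that the pair statistics of $S_i$ eventually give the true entropy $h$. This was proved for ergodic sources by Benedetto, Caglioti and Gabrielli \cite{bcg}. The second was that the ranked symbol probabilities of quite different sources slowly approach a common scaling limit. Avalos and Can \cite{avalos} have recently found further evidence for such universality, using a renormalization group equation with an approximate closure. There are also rigorous bounds on the code length of Re-Pair \cite{navarro,ganczorz} and of a sequential variant \cite{rajaraman}. But none of these works says where the cuts are put, or identifies an exact dynamics common to all sources.

Here we identify such a dynamics. Given a finite set of cuts $B$ and a number $\ell$, remove the interior cut with the smallest span (the leftmost one, in case of a tie), and repeat until all spans exceed $\ell$. We call this the {\it shortest-pair rule}, and its result $\Phi_\ell(B)$. For $\ell=7$, pieces of lengths $3,2,2,4,1,5$ become $3,4,4,1,5$, then $3,4,5,5$, and finally $7,5,5$. The rule uses neither characters nor frequencies, and it commutes with a change of the unit of length. It is familiar as a greedy heuristic for search trees and triangulations \cite{levcopoulos}. It is also a relative of the coarsening models in which the single shortest interval is absorbed \cite{derrida}.

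Suppose that $S_0$ comes from a stationary hidden Markov source with a finite, irreducible, aperiodic hidden chain and with $h>0$ (in nats). Put
\be
   \ell_i=h^{-1}\ln(N/n_i),                         \label{ell}
\ee
and fix $\gamma,\epsilon>0$. We shall prove that, with probability tending to one, the symmetric difference of the two sets of cuts obeys
\be
   |B_i\,\triangle\,\Phi_{\ell_i}(B_j)|\le N/(\ln j)^{3/2-\epsilon}      \label{main}
\ee
for all $i\ge j\ge\exp[(\ln N)^\gamma]$. The number of cuts never falls below order $N/\ln N$. For $2/3<\gamma<1$, the first $N^{o(1)}$ steps thus determine nearly all cuts up to the very end, although at least $N^{1/2-o(1)}$ steps follow and the string still shrinks by a diverging factor.

It is plausible that short pairs tend to be merged first, since a typical word of length $n$ has probability about $e^{-hn}$. We make this precise in Sec.~II. But it fixes the order of the merges only approximately, and a single exchange of two competing merges can alter all later ones nearby. If the cuts locked into a nearly periodic pattern, such exchanges would occur everywhere. The main work, done in Sec.~III, is to exclude this. The theorem follows in Sec.~IV, and some consequences in Sec.~V.

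\section{NSRPS for hidden Markov sequences}

From now on the characters are $s_z=g(Y_z)$, where $Y$ is a stationary, irreducible, aperiodic Markov chain with finitely many states, and $h>0$. This includes the three synthetic sources compared in Fig.~2 of \cite{grass}. A word $w$ has length $|w|$, probability $P(w)$, and information $I(w)=-\ln P(w)$. We put $\kappa=0$ if the characters are independent and equiprobable, and $\kappa=1/2$ otherwise. We also write
\be
   \Lambda=\ln N,\qquad t_*=\Lambda/h .
\ee
The letters $\delta,\eta$ stand for fixed small positive numbers. The positive constants $C,c$ depend only on the source and on fixed parameters.

A quantity is called {\it negligible} if, for every fixed $A$ and with probability tending to one, it is below $\Lambda^{-A}$ for all ways of breaking ties and all admitted values of its parameters. A property holds at {\it almost every} position if the fraction of exceptions is negligible. At almost every position it then holds throughout a neighbourhood of radius $\Lambda^3$. In particular we can ignore the ends of the string.

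The numbers $n_i$ do not increase, since old pairs gain no occurrences and new pairs contain the new symbol. Hence $in_i\le N$, that is,
\be
   \ln i\le h\ell_i .                                \label{lni}
\ee
We call $\ell_i$ the {\it time} of step $i$, and set $n_{i_{\max}+1}=1$, $\ell_{i_{\max}+1}=t_*$. For $t\le t_*$, let $B(t)$ be the set of cuts left by all steps with time less than $t$. At this stage no pair occurs more than $2Ne^{-ht}$ times, where the factor 2 allows for overlaps.

Between two surviving cuts, the substitutions act as if the enclosed word stood alone (compare Lemma 2 of \cite{grass}). It follows that different symbols spell different words.

We need one lemma about the source and one about the algorithm.

{\bf Lemma 1}: {\it (i) Events $E_1,\ldots,E_k$ which depend on disjoint intervals satisfy $P(\bigcap_\nu E_\nu)\le C^k\prod_\nu P(E_\nu)$.

(ii) $P(w)\le Ce^{-c|w|}$.

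(iii) For all $\eta$ and $A$, a word of length $n$ drawn from the source violates $|I(w)-hn|\le n^{\kappa+\eta}$ with probability $O(n^{-A})$.

(iv) Fix $k$ and $\delta$. Consider all events which depend on at most $\Lambda^{1-\delta}$ characters, lying in at most $k$ intervals within distance $\Lambda^2$ of a reference position. With probability tending to one, the frequencies of all these events in $S_0$ are within $N^{-1/4}$ of their probabilities.}

{\bf Lemma 2}: {\it Fix $\delta,\eta$ and put $\Delta(t)=t^{\kappa+\eta}$. Almost every position $z$ is regular, in the sense that for all $t\in[\Lambda^\delta,t_*]$:

(a) if $z$ is removed at a time $\le t$, its span at removal is at most $t+\Delta(t)$;

(b) if $z\in B(t)$, its span there is at least $t-\Delta(t)$;

(c) if $z\in B(t)$, the piece on its left has length at least $t/5$.}

Part (iv) of Lemma 1 holds for all events at once. We may therefore apply it to events defined by the substitutions, although these were learned from the same sample. Lemma 2 says that a piece created at time $t$ typically has length $t\pm\Delta(t)$.

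To prove (i), note that conditioning on the hidden past multiplies the probability of a future event by at most the inverse of the smallest stationary weight. By (i), the sequence $C\max_{|w|=n}P(w)$ is submultiplicative for suitable $C$. It tends to zero by the Shannon--McMillan theorem, and this gives (ii).

Part (iii) is trivial in the equiprobable case. In general $I(w)\le C|w|$ whenever $P(w)>0$, so the claim holds with the exponent 1 in place of $\kappa$. Assume it for some exponent $\beta>1/2$. Split a word of length $n$ into $q=\lfloor\sqrt n\rfloor$ blocks of length $q$ and a remainder of length at most $2q$. The product of their probabilities, divided by $P(w)$, is at least $C^{-q-1}$ and has mean at most 1. Except with probability $e^{-q}$, $I(w)$ is thus the sum of the informations of the $q$ blocks, up to $O(q)$.

By (i) and the subadditivity of entropy, a block has mean information $hq+O(1)$. Truncate its deviation from $hq$ at $\pm q^{\beta+\eta}$. This has an effect only with probability $O(n^{-A})$, and the mean deviation remains $O(1)$. Since the chain mixes exponentially, revealing the hidden states of one more block changes the conditional mean of the sum by $O(q^{\beta+\eta})$. By Azuma's inequality, the total deviation is at most $Cq^{\beta+1/2+2\eta}$ with the required probability. Hence the claim holds with the exponent $\beta/2+1/4$, and iteration brings the exponent arbitrarily close to $1/2$.

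In (iv) there are only $N^{o(1)}$ ways to choose the intervals and the characters in them. The frequency of each such pattern has variance $O(\Lambda^2/N)$. By Chebyshev's inequality all these frequencies are within $N^{-1/3}$ of their means, with probability tending to one. Summing over the patterns which make up an event gives (iv).

Before proving Lemma 2 we bound the lengths of the symbols. With probability tending to one no word longer than $C\Lambda$ has two disjoint occurrences, by (i) and (ii). Thus {\it all symbols have length at most} $C\Lambda$. Moreover, a symbol created by time $t$ spells a word of frequency at least $e^{-ht}$. Applying (ii) and (iv) to a prefix shows that {\it its length is at most} $Ct$, provided $1\le t\le\Lambda^{1-\delta}$. Finally, $N_i\ge N/(C\Lambda)$ and $N_i-1\le2n_{i+1}(m+i)^2$ imply
\be
   h\ell_{i+1}\le2\ln(m+i)+O(\ln\Lambda).            \label{upper}
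\ee
In particular $i_{\max}\ge N^{1/2-o(1)}$.

For Lemma 2, put $y=(\ln\Lambda)^2$. Let $w$ be the word of given length at a given position, and $M$ the number of its occurrences disjoint from this one. By (i), $M/P(w)$ has mean at most $CN$. Using Markov's inequality and (iii), we find that at almost every position all nearby words with $\Lambda^\delta/2\le|w|\le C\Lambda$ satisfy
\be
   M\le NP(w)e^{y},\qquad \big|I(w)-h|w|\big|\le|w|^{\kappa+\eta/2}.   \label{typ}
\ee
If $w$ is created in a step $i$ with time $\le t$, then $M\ge n_i-1\ge Ne^{-ht}/2$. Hence $I(w)\le ht+y+\ln2$, which gives (a).

For (b) it suffices to treat integer $t$, with $\Delta/2$ in place of $\Delta$, because spans only grow. A pair shorter than $t-\Delta(t)/2$ is a prefix of a word to which Eq.~(\ref{typ}) applies, and so has information at most $ht-y$. There are at most $te^{ht-y}$ such words, and each can be split in at most $t$ ways. The word and the split determine the pair of symbols. Thus at most $2t^2e^{-y}N$ cuts are affected, and the sum over $t$ is a negligible fraction of $N$.

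For (c) we use (a) and (b), with $\delta/2$, in a neighbourhood of $z$. Suppose the piece on the left of $z$ has length $d<t/5$, and write $\Delta=\Delta(t)$. By (b), at any time $t'\in[t/2,t]$ the piece on the right has length at least $t'-d-\Delta$. By (a), the piece $v$ on the right in $B(t)$ was therefore created at a time $t_1\ge t-d-2\Delta$, as $v=v'u$ with $|u|\le d+2\Delta$. In the same way $v'$ was created at a time $t_2\ge t_1-d-2\Delta$, as $v'=v''u'$ with $|u'|\le d+2\Delta$. Just before this, the cut between $u'$ and $u$ had span at most $2d+4\Delta$. By (b) its span was at least $t_2-\Delta\ge t-2d-5\Delta$. This is impossible for $d<t/5$, and Lemma 2 is proved.

Since all spans add up to at most $2N$, parts (b) and (a) give
\be
   |B(t)|\le3N/t,\qquad N_i\ge N/(2\ell_i)            \label{dens}
\ee
for $t,\ell_i\ge\Lambda^\delta$, with probability tending to one.

\section{Correlations between cuts}

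Both NSRPS, once its list of substitutions is fixed, and the shortest-pair rule are {\it sweeping processes}. For $r=1,2,\ldots$ one visits the cuts from left to right, and removes a cut if its two pieces meet the $r$-th condition. For NSRPS the condition is that they spell the $r$-th pair. For the shortest-pair rule it is that their total length equals $r$.

Consider two copies of such a process which run in step. A {\it ladder} is a row of abutting intervals, read either from left to right or from right to left, with the following property. Each interval is created as a piece in one of the copies, later than its predecessor, and at that moment its forward end is a cut in both copies.

{\bf Lemma 3}: {\it Let two copies of a sweeping process have the same characters and the same initial cuts on $[-R,R]$. Assume that all pieces meeting this interval have length at most $D\le R/4$. If the final cuts differ somewhere in $[-R/2,R/2]$, then $[-R,R]$ contains a ladder of total length at least $R/4$.}

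{\bf Lemma 4}: {\it Fix $k,\delta,\eta$. With probability tending to one, the following holds for all $T\in[\Lambda^\delta,t_*]$ and all integers $d_1,\ldots,d_{k-1}\in[T/5,5T]$. The number of $k$-tuples of cuts in $B(T)$, not necessarily adjacent, with successive distances $d_1,\ldots,d_{k-1}$ is at most $NT^{-k+\eta}$.}

Lemma 3 describes how a change of context travels. In the worst case it can travel arbitrarily far \cite{berglund,nidhogg}, so we shall have to show that long ladders are improbable. Lemma 4 says that no such arrangement of cuts is much more frequent than it would be for independent points of density $1/T$.

To prove Lemma 3, call a cut in $[-R,R]$ {\it common} if it is present in both copies. Let $f$ and $f'$ be the first and the last common cut. Between them the copies agree, so only $f$ or $f'$ can be removed in one copy alone. Initially $f=f_0\le-R+D$ and $f'\ge R-D$. By assumption there is a first moment at which $f>-R/2$ or $f'<R/2$. The two cases are alike, and we take the former.

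Up to that moment, $f$ moves only when it is removed in some copy, and it then jumps to the right end of the piece just created. Take the piece which caused the last jump, and let $p$ be its left end. If $p>f_0$, then $p$ was once common and is now present in one copy only. So it was equal to $f$ when it was removed from the other copy, and it is the right end of a piece which caused an earlier jump. We repeat this until we reach a left end $p\le f_0$. If $p<f_0$, and hence $p<-R$, we drop this last piece. What remains is a ladder from a point $\le-R+D$ to a point $>-R/2$, as claimed.

The proof of Lemma 4 is a bootstrap. Locality at early times will make ladders rare, and this will give better locality at later times.

{\it Marks.} Let $t\ge\Lambda^\delta$ be an integer with $R=\lceil t^{1+a}\rceil\le\Lambda^{1-\delta}$. Draw a position $z$ of the sample uniformly. Then draw $z'$ uniformly among the positions whose window of radius $R$ carries the same word. Notice that $z'$ is uniform as well. We call the exponent $a>0$ {\it admissible} if, for every $\delta$, the chance that exactly one of $z,z'$ lies in $B(t)$ is negligible.

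Let $a$ be admissible. For each position let $\theta$ be the fraction of the positions with the same window which lie in $B(t)$. We say that the position is {\it $t$-marked} if $\theta\ge1/2$. Marks and cuts differ on a fraction $\langle\min(\theta,1-\theta)\rangle\le\langle2\theta(1-\theta)\rangle$ of the positions, which is negligible. But a mark depends only on the window. Lemma 1(iv) and Eq.~(\ref{dens}) therefore give
\be
   P(\text{a given position is $t$-marked})\le C/t .    \label{mark}
\ee
Here and below, probabilities refer to the source, with the list of substitutions and the set of marked windows held fixed. Lemma 1(iv) turns them into frequencies in $S_0$.

{\it A first exponent.} A ladder for NSRPS spells an {\it ordered row}, by which we mean abutting words from the list whose step numbers do not decrease. Suppose all these words have length at most $D$, with $D$ large. After equal neighbours have been grouped into powers $w^r$, each word is used at most once. By Lemma 1(i), the probability that an ordered row of length $\ge x$ starts at a given position, in a given direction, is at most
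\be
   e^{-x/D}\prod_w\Big[1+C\sum_{r\ge1}P(w^r)e^{r|w|/D}\Big]\le e^{CD-x/D}.  \label{row}
\ee
We have used $P(w^r)\le CP(w)e^{-c(r-1)|w|}$ and $\sum_wP(w)\le D$. Now view NSRPS from $z$ and from $z'$ as two copies, and apply Lemma 3 with $D=Ct$. Eq.~(\ref{row}) shows that every $a>1$ is admissible.

{\it Improving the exponent.} Let $a$ be admissible and $0<b<1/(1+a)$. We claim that every
\be
   a'>\max(1-b,\;3/2-2b)                              \label{boot}
\ee
is admissible too. Let $R=\lceil t^{1+a'}\rceil$, and suppose exactly one of $z,z'$ lies in $B(t)$. Up to a negligible chance, both have regular surroundings in which the marks belonging to $a$ agree with the cuts. Lemma 3 gives a ladder of length at least $R/4$. By Eq.~(\ref{row}) we may assume that its part with times $\le\sqrt t$ is shorter than $t^{1+\eta}$.

We cover the later times by ranges $[T,2T)$, with $T=\sqrt t,2\sqrt t,4\sqrt t,\ldots$ up to $t$. For each range put
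\be
   \tau=\lfloor T^b\rfloor,\quad W=\max(T^b,T^{1/2+\eta}),\quad
   q=\Big\lceil \frac{T^\eta W^2}{\tau^2}\Big\rceil ,
\ee
and divide it into at most $2T/W$ slots of width at most $W$. The pieces of the ladder created in one slot are consecutive. By Lemma 2, their lengths lie in a set $J\subset[T/2,3T]$ of at most $6W$ integers, which depends only on the slot. Their forward ends belong to $B(T)\subset B(\tau)$ and are thus $\tau$-marked. We may also assume that their step numbers increase strictly. Otherwise the text contains a square $ww$ with $|w|\ge T/2$, which has probability at most $Ce^{-cT}$ per position.

Suppose a slot contains more than $2q$ pieces. Drop the first one, so that the others have both ends marked, and select $q$ of them by taking every second piece. A $\tau$-mark depends on a window of radius $o(T)$, by the choice of $b$. Hence the selected pieces, together with the windows at their ends, occupy disjoint intervals. Let $\mu(w)$ be the probability that $w$ occurs at a given position with both ends marked. Lemma 1(i) and Eq.~(\ref{mark}) give
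\be
   \sum_{|w|\in J}\mu(w)\le CW/\tau^2 .
\ee
We now sum over the lengths of the unselected pieces and over the selected words. The order of these words is prescribed by their step numbers, which gains a factor $1/q!$. For a given starting point the probability is therefore at most
\be
   \frac{(C|J|)^q}{q!}\Big(\frac{CW}{\tau^2}\Big)^q\le(CT^{-\eta})^q .
\ee
This is negligible because $q\ge T^\eta$. All these events depend only on characters within distance $2R$ of $z$, so Lemma 1(iv) applies. We may thus assume that no slot contains more than $2q$ pieces. The length of the ladder is then at most
\be
   t^{1+\eta}+\sum_T\frac{CT^2q}{W}\le Ct^{\max(2-b,\,5/2-2b)+2\eta}.
\ee
For small $\eta$ this is less than $R/4$, which proves the claim.

Let $a_0$ be the infimum of the admissible exponents. By Eq.~(\ref{boot}),
\be
   a_0\le\max\Big(\frac{a_0}{1+a_0},\;\frac32-\frac{2}{1+a_0}\Big).
\ee
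Both terms on the right are less than $a_0$ if $a_0>0$. Hence $a_0=0$.

{\it End of the proof.} Put $\tau=\lfloor T^{1-\eta/(2k)}\rfloor$. Choose an admissible exponent so small that a $\tau$-mark has radius at most $T^{1-\eta/(4k)}$. Apart from a negligible fraction of positions, every $k$-tuple counted in Lemma 4 consists of $\tau$-marked points, and their windows are disjoint. By Lemma 1(i), (iv) and Eq.~(\ref{mark}), the frequency of such marked tuples is at most $(C/\tau)^k+N^{-1/4}$. This proves Lemma 4.

\section{NSRPS and the shortest-pair rule}

NSRPS does not remove the cuts in the order of their spans. But only the order among neighbours matters. The following exchange argument is of a kind well known from the theory of alphabetic trees \cite{garsia}.

{\bf Lemma 5}: {\it Remove interior cuts from a finite set $B$ one at a time. Suppose that each, when removed, has a span which is at most $\ell$ and strictly less than those of its interior neighbours, and that at the end all spans exceed $\ell$. Then the result is $\Phi_\ell(B)$, and each cut is removed with the same span as under the shortest-pair rule.}

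Indeed, let $z$ be the first cut removed, and run the shortest-pair rule on $B$. As long as $z$ and its neighbours are present, the span of $z$ is unchanged while theirs can only grow. So $z$ is removed before them, with its initial span. Removing it in advance only enlarges the spans of these neighbours, and alters none of the other choices. The lemma follows by induction on the number of removals.

We can now state the main result.

{\bf Theorem:} {\it Let $S_0$ be a sample of length $N$ from a stationary hidden Markov source with finite, irreducible, aperiodic hidden chain and entropy $h>0$. Fix $\gamma,\epsilon>0$. With probability tending to one as $N\to\infty$, for every way of breaking ties, all $\exp[(\ln N)^\gamma]\le j\le i\le i_{\max}$ and all $\ell\in[\ell_i,\ell_{i+1}]$,
\be
   |B_i\,\triangle\,\Phi_\ell(B_j)|\le\frac{N}{(\ln j)^{2-\kappa-\epsilon}},
   \qquad N_i\ge\frac{cN}{\ln i}.                     \label{thm}
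\ee
Here $\kappa=1/2$ in general, and $\kappa=0$ for independent equiprobable characters. In particular the difference is $o(N_i)$, uniformly up to the last step, if $\gamma>2/3$ (or $\gamma>1/2$ when $\kappa=0$).}

The second inequality follows from Eqs.~(\ref{upper}) and (\ref{dens}). For the first, take $\delta=\gamma/2$, a small $\eta$, and an integer $k\ge3+1/\eta$. Let $T$ run over the powers of two in $[\ell_j/4,\ell]$. We define three kinds of {\it defects}:

\begin{enumerate}
\item Four cuts of $B(T)$ with successive distances $d_1,d_2,d_3\in[T/5,3T]$ and $|d_1-d_3|\le2\Delta(2T)$.
\item Two cuts of $B(\ell/2)$ whose distance is within $\Delta(\ell)$ of $\ell$.
\item $k$ cuts of $B(T/2)$ whose successive distances all lie in the same one of $\lceil T^\eta\rceil$ equal parts of $[T,2T)$.
\end{enumerate}

By Lemma 4 their numbers are at most $CNT^{\kappa-2+2\eta}$, $CN\ell^{\kappa-2+2\eta}$ and $CNT^{-1-(k-3)\eta}\le CNT^{-2}$, respectively. After summing over $T$ there are at most
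\be
   CN\ell_j^{\,\kappa-2+2\eta}                         \label{defects}
\ee
defects. Put $R=\lceil\ell^{1+2\eta}\rceil$. Call a position {\it safe} if all positions within distance $\Lambda^2$ are regular and no defect lies within distance $2R$. We claim that $B_i$ and $\Phi_\ell(B_j)$ agree at every safe position, which we take as the origin.

Let $p\le-R$ and $p'\ge R$ be the nearest cuts of $B_i$. By Lemma 2(a) they are within $2\ell$ of $\mp R$. Suppose NSRPS removes a cut between them after step $j$, at a time $t\le\ell$. Its span is at most $t+\Delta(t)$, while the spans of its neighbours are at least $t-\Delta(t)$. If one of these were not strictly larger, the four cuts involved would form a defect of the first kind, by Lemma 2(c). If the span of the removed cut exceeded $\ell$, its two neighbours would form a defect of the second kind. So would the neighbours of a cut of $B_i$ with span at most $\ell$. Thus Lemma 5 applies, and
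\be
   B_i\cap[p,p']=\Phi_\ell\big(B_j\cap[p,p']\big),     \label{local}
\ee
with the same span at each removal.

It remains to show that the artificial ends $p,p'$ do not matter. Compare the shortest-pair rule on $B_j$ with that on $B_j\cap[p,p']$. If the results differed at the origin, Lemma 3 with $D=2\ell$ would give a ladder of length at least $R/4$. The lengths of its pieces are non-decreasing, and lie between $\ell_j/2$ and $\ell$. The forward end of a piece of length $n$ is still present in the second copy during sweep $n$. So it is removed there with span at least $n$, or not at all. The same is then true for NSRPS, and by Lemma 2(a) this end belongs to $B(n/2)$.

Since there is no defect of the third kind, each of the $\lceil T^\eta\rceil$ parts of $[T,2T)$ contains the lengths of fewer than $k$ pieces. The whole ladder thus has length at most $\sum_TCT^{1+\eta}\le C\ell^{1+\eta}<R/4$. This contradiction proves the claim.

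Finally we count the cuts at unsafe positions. Those close to an irregular position are a negligible fraction of $N$. Within distance $2R$ of one defect there are $O(R/\ell)$ cuts of $\Phi_\ell(B_j)$ and regular cuts of $B_i$, since all of them have span at least $\ell/2$. The symmetric difference is therefore at most $C\ell^{2\eta}$ times the number (\ref{defects}). As $\ell\le C\ell_j^{1/\gamma}$ and $h\ell_j\ge\ln j$, Eq.~(\ref{thm}) follows when $\eta$ is small enough.

\section{Grammar size, symbol probabilities, and unseen text}

We keep the assumptions of the theorem. All statements below hold with probability tending to one. The first concerns the size $G=N_{i_{\max}}+2i_{\max}$ of the final grammar, which for individual strings is known to depend on how ties are broken \cite{furuya}.

{\bf Corollary 1}: {\it The number of steps satisfies $i_{\max}\le N/\Lambda^{2-\kappa-\epsilon}$. If $j=\lceil\exp\Lambda^\gamma\rceil$ with $2/3<\gamma<1$, then $G=(1+o(1))\,|\Phi_{t_*}(B_j)|$. Ties broken after step $j$ affect only a vanishing fraction of the final cuts.}

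{\bf Corollary 2}: {\it Let $p_i(w)$ be the relative frequency in $S_i$ of the symbol which spells $w$. If $i\ge\exp\Lambda^\gamma$, then all but a negligible fraction of the pieces satisfy}
\be
   -\ln p_i(w)=h|w|+O(\ell_i^{\,\kappa+\epsilon}).
\ee

{\bf Corollary 3}: {\it Apply the substitutions learned from $S_0$ to an independent sample $S_0'$ of the same source and length. The theorem holds also for the cuts of $S_0'$, with the times $\ell_i$ taken from $S_0$. Moreover $N_i'=(1+o(1))N_i$, uniformly in $i\le i_{\max}$.}

Corollary 2 connects the theorem to the plots of \cite{grass,avalos}. On a logarithmic scale, the probabilities of the typical symbols are just the lengths produced by the shortest-pair rule. Corollary 3 shows that, to leading order, the number of symbols is not overfitted even if pairs seen only twice are substituted.

To prove Corollary 1, put $t_0=t_*-\Lambda^\eta$. By Eq.~(\ref{lni}) there are at most $i_0=Ne^{-h\Lambda^\eta}$ steps with time $\le t_0$. A regular cut which is removed later has its two neighbours in $B(t_*/2)$, at distance $t_*+O(\Delta(t_*))$. Different removals give different pairs of neighbours. By Lemma 4, the number of cuts removed after time $t_0$ is thus at most
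\be
   CN\Lambda^{\kappa-2+2\eta}=o(N/\Lambda).            \label{late}
\ee
This also bounds the number of these late steps. The rest is the theorem with $i=i_{\max}$ and $\ell=t_*$.

For Corollary 2, the symbols which occur fewer than $NP(w)e^{-y}$ times in $S_i$ account for at most $C\Lambda Ne^{-y}$ pieces. In the other direction, Eq.~(\ref{typ}) bounds the count by $1+NP(w)e^y$. By Lemma 2 we may assume $\ell_i/5\le|w|\le\ell_i+\Delta$, with $\Delta=\Delta(\ell_i)$. Then $I(w)=h|w|+O(\Delta)\le\Lambda+O(\Delta)$, so the count is $Ne^{-h|w|+O(\Delta)}$. Since $\ln(N/N_i)=O(\ln\Lambda)$, the claim follows.

For Corollary 3 we only have to prove Lemma 2 for $S_0'$, because the later arguments use the greedy choice only through this lemma and through properties of the list. Part (a) is proved as before, with $M$ counting the occurrences in $S_0$ of a word read in $S_0'$. Part (c) follows from (a) and (b). It remains to transfer (b) from one sample to the other.

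Fix a list of at most $i_0$ substitutions whose symbols spell different words of length at most $C\Lambda$. Consider a window of radius $R=\lceil\Lambda^3\rceil$. Let $E_x$ be the event that the list, applied to the window alone, leaves at its centre a cut of span less than $x$. Let $E$ be the event that the window contains an ordered row of length at least $R/4$. By Eq.~(\ref{row}), $P(E)$ is negligible. Outside $E$, Lemma 3 shows that $E_x$ describes correctly what happens in the full text.

Revealing one more hidden state changes the conditional mean of the number of occurrences of any of these events by $O(R)$. By Azuma's inequality, a frequency differs from its probability by more than $\Lambda^{-A}$ with probability at most $2\exp(-cN\Lambda^{-2A-6})$. There are at most $e^{3i_0\Lambda}$ lists and $O(\Lambda)$ relevant values of $x$, so a union bound covers all of them. Up to time $t_0$, the frequencies of cuts with span less than $x$ therefore differ negligibly between the two samples.

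This gives (b) for $t\le t_0$. For later times it follows because spans only grow, at the price of a constant factor in $\Delta$, which is absorbed by starting from a smaller $\eta$. Taking $x$ larger than all spans gives $N_i'=(1+o(1))N_i$ up to time $t_0$. Eq.~(\ref{late}), which now holds for both samples, extends this to the last step.

\section{Conclusions}

For finite, irreducible, aperiodic hidden Markov sources with positive entropy, NSRPS has two stages. The first $N^{o(1)}$ substitutions depend on the source and lay down a set of cuts. All later ones act on nearly all of these cuts as a fixed geometrical rule would. They are still chosen by counting pairs, and they make up almost the entire dictionary. But the cuts they leave can be predicted without looking at the text. The source enters only through the initial condition and through $h$, which sets the unit of length.

This gives a precise form to the universality noticed in \cite{grass}, without the closure assumption of \cite{avalos}. It is a universality of the dynamics, however. We have not shown that the rescaled lengths converge, nor that their limit is the same for all sources. For this one needs to know whether the shortest-pair rule forgets its initial condition. The corresponding question has been answered for models in which the shortest single interval is absorbed \cite{menon,faggionato}, where the lengths remain independent. Here they do not, and we cannot even exclude oscillations which are periodic in $\ln\ell$.

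We also do not know whether the exponents $2/3$ and $1/2$ are optimal. Our error bounds decay only as powers of $\ln N$, so they say little about samples of practical size, and the proof does not cover sources with long range correlations such as written English. On the other hand, the shortest-pair rule is cheap to simulate over many doublings of $\ell$, while the dictionary of NSRPS grows exponentially with $\ell$. It should thus be the easier place in which to decide whether the conjectured scaling limit exists.

\end{document}
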